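# A Note on Randomness and Evaluation Errors in Budgeted Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A nondecreasing submodular function on $n$ elements can be maximized under a budget to within a factor $1-1/e$. Krause and Guestrin showed that this guarantee survives evaluation errors of size $\varepsilon$, at a loss of order $k\varepsilon$ when $k$ elements of unit cost are selected. We ask how small the loss can be when an adversary perturbs every function *value* by at most $\varepsilon$ and the factor is $1-1/e-\delta$, for a small fixed $\delta>0$.

For arbitrary costs, we give a randomized polynomial-time algorithm that loses $O(\sqrt n)\varepsilon$, and a deterministic algorithm with quasi-polynomially many evaluations that loses $O(n^{2/3+\delta})\varepsilon$. For unit costs and $k=\Omega(n)$, polynomially many evaluations suffice for a deterministic loss of $O(n^{2/3})\varepsilon$. Both exponents are optimal. For unit costs, $k\le n/20$ and quasi-polynomially many evaluations, randomized algorithms must lose $\min(k,\sqrt n)\varepsilon$ and deterministic ones $\min(k,n^{2/3})\varepsilon$, up to polylogarithmic factors.

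## 1 Introduction

A set function $F$ is *submodular* if the gain from adding an element can only shrink as the set grows. A central example is the joint entropy $H(A)=-\mathbb E\log P(\mathbf x_A)$ of a set of discrete random variables. In a large graphical model, $P(\mathbf x_A)$ must usually be approximated. If its logarithm is known to within $\varepsilon$, the resulting entropy carries a bias of up to $\varepsilon$, which further sampling does not remove.

With exact values, Nemhauser et al. [13] proved that greedy selection of $k$ elements achieves a factor $1-1/e$. Khuller et al. [11] and Sviridenko [16] obtained this factor under a budget, for coverage and for general nondecreasing submodular functions respectively. Krause and Guestrin [12] allowed absolute errors, and bounded the loss by a multiple of $\varepsilon B/c_{min}$, where $B$ is the budget and $c_{min}$ the smallest cost. Their analysis pays for one error per selected element, so its loss can be of order $n\varepsilon$.

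Horel and Singer [10] studied relative errors $\eta$ in the values. They showed that greedy selection tolerates $\eta\ll1/k$, and that polynomially many evaluations give no constant factor once $\eta\ge n^{-1/2+\beta}$ for fixed $\beta>0$. To our knowledge, the intermediate range, which is nonempty for $k\gg\sqrt n$, has remained open. Related work treats random errors [8] and adversarial errors under matroid constraints [2].

In this note we close that gap, and find that the answer depends on whether the algorithm may use randomness. For unit costs, $k\le n/20$ and fixed $\delta\le 1/10$, the best coefficient $K$ in a guarantee $(1-1/e-\delta)F(OPT)-K\varepsilon$ is as follows, up to polylogarithmic factors.

| Algorithm | Evaluations | Upper bound | Lower bound |
|---|---|---|---|
| randomized | polynomial | $\min(k,n^{1/2})$ | $\min(k,n^{1/2})$ |
| deterministic | quasi-polynomial | $\min(k,n^{2/3+\delta})$ | $\min(k,n^{2/3})$ |
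| deterministic, $k=\Omega(n)$ | polynomial | $n^{2/3}$ | $n^{2/3}$ |

The upper bound $k$ is the greedy bound. As an example, take $k=\lfloor n^{0.9}\rfloor$ and $\varepsilon\le n^{-3/5}F(OPT)$. A randomized polynomial-time algorithm then achieves $1-1/e-o(1)$, while a deterministic one needs $\exp(\Omega(n^{1/20}))$ evaluations for any constant factor. With exact values there is no such separation, even for matroid constraints [4].

Our algorithms need approximate *values*, whereas [12] needs only approximate marginal increases. In that weaker model, a loss of order $k\varepsilon$ is unavoidable for $k\le n/2$: the oracle can report zero for a linear function with $k$ hidden elements of weight $\varepsilon$.

## 2 Budgeted maximization from inexact values

Let $|V|=n$, and let $F:2^V\to\mathbb R$ be nondecreasing and submodular with $F(\emptyset)=0$. Write $F(U\mid A)=F(A\cup U)-F(A)$. Elements have costs $0<c(X)\le B$, and costs and other vectors are extended additively to sets. A set $A$ is *feasible* if $c(A)\le B$, and $OPT$ is a feasible set maximizing $F$. In the unit-cost case we write $k$ for $B$.

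The algorithm knows $\varepsilon>0$ and can evaluate a fixed but arbitrary function $\hat F$ with
$$|\hat F(A)-F(A)|\le\varepsilon\qquad\text{for all }A\subseteq V.$$

We use one standard fact. Let $\varphi$ be submodular on the subsets of $D$, with $\varphi(\emptyset)=0$, and let $U\subseteq D$. Order $D$ with $U$ first, and let $b$ be the vector of successive marginal increases. Then
$$b(U)=\varphi(U),\qquad b(D)=\varphi(D),\qquad b(H)\le\varphi(H)\ \text{ for all }H\subseteq D.\tag{2.1}$$
Hence, if a random set $S$ contains each element with probability $p$,
$$\varphi(U)\le\mathbb E\,\varphi(U\cap S)/p.\tag{2.2}$$

Partial enumeration lets us disregard the loss of a single element.

**Lemma 1 (adapted from [11, 16, 12]).** *Suppose an algorithm returns a feasible set of value at least*
$$(1-1/e-\delta)F(OPT)-\max_XF(\{X\})-E.\tag{2.3}$$
*Then $O(n^3)$ calls on subinstances with error $2\varepsilon$ give value at least $(1-1/e-\delta)F(OPT)-E-O(\varepsilon)$, where $E$ refers to those subinstances. The same holds in expectation.*

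*Proof.* Try all feasible sets of at most three elements. For each feasible triple $G$, also run the algorithm on $F(\cdot\mid G)$ with budget $B-c(G)$, keeping only the affordable elements whose estimated increase is at most $\hat F(G)/3+3\varepsilon$. Their true increases are at most $F(G)/3+6\varepsilon$.

If $G$ consists of the first three elements of a greedy ordering of $OPT$, the rest of $OPT$ is kept. This call gives at least
$$F(G)+(1-1/e-\delta)\big(F(OPT)-F(G)\big)-F(G)/3-6\varepsilon-E,$$
which suffices because $1/e>1/3$. Choosing among the results by $\hat F$ loses at most $2\varepsilon$. $\square$

## 3 A randomized approximation

Let $f(y)$ and $\hat f(y)$ be the expectations of $F$ and $\hat F$ on a set $R$ containing each $X$ independently with probability $y_X$. Let $\mathcal P=\{z\in[0,1]^V:\langle c,z\rangle\le B\}$.

Algorithm 1 is the continuous greedy method [5], started away from the boundary of the cube and followed by pipage rounding [1]. Risteski and Li [14] used smoothing against adversarial errors in a similar way for convex optimization.

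> **Input:** $\hat F$, $c$, $B$, $0<\delta<1/2$
> **Output:** Feasible selection $A$
> **begin**
> 1. Set $y_X:=\delta/(1+nc(X)/B)$, $N:=\lceil n^2/\delta\rceil$ and $t:=(1-2\delta)/N$.
> 2. **repeat** $N$ times: estimate each coordinate of $\nabla\hat f(y)$ from $\lceil n^2/\delta^2\rceil$ samples of $\hat F(R\cup\{X\})-\hat F(R\setminus\{X\})$; choose $z\in\mathcal P$ maximizing its inner product with the estimate; set $y:=y+tz$.
> 3. **while** two coordinates $X,Y$ are fractional: move $y$ along $e_X/c(X)-e_Y/c(Y)$ to one of the two ends of this segment in the cube, with mean displacement zero.
> 4. **return** $\{X:y_X=1\}$.
>
> **end**
>
> **Algorithm 1:** Randomized selection from inexact values.

**Theorem 2.** *For arbitrary costs, a randomized algorithm running in time $\mathrm{poly}(n,1/\delta)$ returns a feasible $A$ with*
$$\mathbb E\,F(A)\ge(1-1/e-\delta)F(OPT)-O\big(\sqrt{n/\delta}\big)\varepsilon.$$

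The proof rests on one estimate.

**Lemma 3.** *Throughout Line 2, every $z\in\mathcal P$ satisfies $|\langle\nabla\hat f(y)-\nabla f(y),z\rangle|\le\varepsilon\sqrt{3n/\delta}$.*

*Proof.* The inner product equals
$$\mathbb E\Big[(\hat F(R)-F(R))\sum_Xz_X\frac{\mathbf 1[X\in R]-y_X}{y_X(1-y_X)}\Big].$$
The summands are independent and centered. Since $\delta/(1+nc(X)/B)\le y_X\le1-\delta$, the second moment of their sum is
$$\sum_X\frac{z_X^2}{y_X(1-y_X)}\le\frac1\delta\sum_Xz_X\Big(2+\frac{nc(X)}B\Big)\le\frac{3n}\delta.$$
Apply the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 2.* Monotonicity and submodularity give $\langle\nabla f(y),\mathbf 1_{OPT}\rangle\ge F(OPT)-f(y)$. The second derivatives of $f$ have magnitude at most $F(OPT)$, and the sampling error has expected $\ell_1$-norm at most $\delta(F(OPT)+2\varepsilon)$. By Lemma 3, each step increases $f$ in expectation by at least
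$$t\Big((1-3\delta)F(OPT)-f(y)-O\big(\sqrt{n/\delta}\big)\varepsilon\Big).$$
After $N$ steps, $\mathbb Ef(y)\ge(1-1/e-O(\delta))F(OPT)-O(\sqrt{n/\delta})\varepsilon$.

The starting point costs at most $\delta B$, so $y\in\mathcal P$. Line 3 preserves the cost, and $f$ is convex along its directions. Line 4 drops at most one fractional element. This gives (2.3). Apply Lemma 1 and rescale $\delta$. $\square$

## 4 A deterministic approximation

A deterministic algorithm cannot sample $\hat f$. Instead, it will find small blocks on which $F$ is almost linear, and recover marginal increases inside each block by a weighing design.

**Theorem 4.** *Fix $0<\delta\le1/6$.*

*(a) For arbitrary costs, a deterministic algorithm using $2^{(\log n)^{O(1/\delta)}}$ evaluations returns a feasible $A$ with*
$$F(A)\ge(1-1/e-\delta)F(OPT)-O_\delta(n^{2/3+\delta})\varepsilon.$$

*(b) For unit costs and $k\ge\alpha n$, with $\alpha>0$ fixed, polynomially many evaluations suffice, and the last term improves to $O_{\alpha,\delta}(n^{2/3})\varepsilon$.*

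We may assume that $n$ is large. We also raise $\varepsilon$ to at least $\max_X\hat F(\{X\})/n$. This costs only $o(F(OPT))$ and a constant factor in the error term, and it ensures
$$F(V)\le M:=2n^2\varepsilon.$$

Let $A$ be the current selection and $g=F(\cdot\mid A)$. Given a list $\mathcal C$ of subsets of $V\setminus A$, which always includes the singletons, call $\rho\ge0$ *admissible* if
$$g(U)\le\rho\,c(U)+4\varepsilon\qquad\text{for all }U\in\mathcal C.$$

We need four lemmas. The first reduces the problem to constructing a good list.

**Lemma 5.** *Suppose that for every $A$ we can construct $\mathcal C$ such that*
$$g(O)\le(1+\delta)\rho B+E\tag{4.1}$$
*for all admissible $\rho$ and all feasible $O\subseteq V\setminus A$. Then at most $n$ such constructions give (2.3), with $O(\delta)$ in place of $\delta$ and $E+16\varepsilon/\delta$ in place of $E$.*

*Proof.* Split each $U\in\mathcal C$ into at most $2c(U)/(\delta B)+1$ pieces, each a singleton or of cost at most $\delta B$. Choose the piece $P$ maximizing
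$$\big(\hat F(A\cup P)-\hat F(A)-2\varepsilon\big)/c(P),$$
and let $\rho_0$ be the positive part of this maximum. Then $g(P)\ge\rho_0c(P)$. By subadditivity, $\rho_0+8\varepsilon/(\delta B)$ is admissible. With $E'=E+16\varepsilon/\delta$, (4.1) gives
$$g(P)\ge\frac{c(P)}{(1+\delta)B}\big(F(OPT)-E'-F(A)\big).$$

Add $P$ and repeat until $V$ is exhausted or the chosen piece does not fit. If that piece is a singleton, use the recurrence for $A\cup P$ and subtract $F(P)$. Otherwise $c(A)\ge(1-\delta)B$, and we use it for $A$. $\square$

Next, label the elements of a block $D$ by distinct vectors of $\mathbb F_2^d$, where $d=\lceil\log_2|D|\rceil$, using a fixed rule. Each character $\chi$ of $\mathbb F_2^d$ defines a *split* $D=H_\chi^+\cup H_\chi^-$ by its sign. The *defect* of the split under $\varphi$ is
$$\varphi(H_\chi^+)+\varphi(H_\chi^-)-\varphi(D).$$
Such Hadamard designs were used to learn nearly linear functions in [6]. For submodular functions, small defects already certify near-linearity.

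**Lemma 6.** *Let $\varphi$ be submodular, with $\varphi(\emptyset)=0$, and known to within $3\varepsilon$. Suppose all splits of $D$ have defect at most $\gamma$. From $O(|D|)$ values we can compute $O(|D|^3)$ subsets of $D$ such that, for every $\rho\ge0$ and $U\subseteq D$, one of them, $U'$, satisfies*
$$\varphi(U)-\rho c(U)\le\varphi(U')-\rho c(U')+(2\gamma+12\varepsilon)\sqrt{|U|}.$$

*Proof.* Fill the unused labels with dummy elements that do not affect $\varphi$. Define $w$ by letting $\langle w,\chi\rangle$ be the estimate of $\varphi(H_\chi^+)-\varphi(H_\chi^-)$, for every $\chi$.

Given $U$, take $b$ from (2.1). The two numbers $\varphi(H_\chi^\pm)-b(H_\chi^\pm)$ are nonnegative and sum to at most $\gamma$. Hence $|\langle b-w,\chi\rangle|\le\gamma+6\varepsilon$ for all $\chi$. Parseval's identity gives $\|b-w\|_2\le\gamma+6\varepsilon$, so
$$|\varphi(U)-w(U)|\le(\gamma+6\varepsilon)\sqrt{|U|}.$$

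As $\rho$ varies, the numbers $w_X-\rho c(X)$ order $D$ in $O(|D|^2)$ ways. List all prefixes of these decreasing orders, and let $U'$ be the appropriate prefix of size $|U|$. $\square$

To obtain small defects, we condition $g$ on an auxiliary set. A *random set* in $W\subseteq V\setminus A$ is an explicitly stored distribution over subsets of $W$; the algorithm never samples it. We use the following conventions.

- A random set has *rate* $p$ if it contains each element of $W$ with probability $p$.
- All random sets in an expression such as $g(S\mid R)$ are independent, and the expectation is understood.
- $S^j$ is the union of $j$ independent copies of $S$.
- $a\cdot S$ equals $S$ with probability $a$, and is empty otherwise.

Algorithm 2 maintains random sets $S_1,\dots,S_h$ of rates $p_1\ge\dots\ge p_h$. Let $J$ be a random nonnegative integer with $\mathbb E(J+1)\le\ell$, drawn independently at each level. Put $R_0=\emptyset$ and
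$$R_i^-=R_{i-1}\cup S_i^{J},\qquad R_i=R_{i-1}\cup S_i^{J+1},$$
$$d_{i,j}=g(S_i\mid R_{i-1}\cup S_i^j)/p_i,\qquad v_i=\mathbb E\,d_{i,J}.$$
The numbers $d_{i,j}$ are nonnegative and nonincreasing in $j$.

To *reset* level $i$ is to set $S_i:=(p_i/p_{i-1})\cdot S_{i-1}$, with $S_0=W$ and $p_0=1$. In both applications, enumeration of outcomes will estimate each $g(U\mid R_i)$ and $g(U\mid R_i^-)$ to within $3\varepsilon$.

> **Input:** Rates $p_i$, the law of $J$, and a deterministic rule Test producing a random set of positive rate at most $p_h$
> **Output:** $S_1,\dots,S_h$
> **begin**
> 1. Reset levels $1,\dots,h$.
> 2. Set $T_i:=S_{i+1}$ for $i<h$, and $T_h:=\mathrm{Test}(R_h,S_h)$. Let $q_i$ be the rate of $T_i$.
> 3. Set $S_i':=T_i\cup\big((1-q_i/p_i)\cdot S_i\big)$, adding elements as needed to make its rate exactly $p_i$.
> 4. **if** no $i$ has estimated $g(S_i'\mid R_i^-)-g(S_i\mid R_i^-)>7\varepsilon$ **then return**.
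> 5. Take such an $i$. Replace $S_i'$ by a random set with at most $n+1$ outcomes, the same rate and no smaller estimate.
> 6. Replace $S_i$ by the mixture giving weight $t=1/(4\ell n^2)$ to $S_i'$ and $1-t$ to $S_i$. Reset levels $i+1,\dots,h$, and go to Line 2.
>
> **end**
>
> **Algorithm 2:** Constructing the auxiliary sets.

Line 5 takes a basic solution of a linear program with at most $n+1$ equations, a device from [3]. The potential below follows the idea of non-oblivious local search [7, 4].

**Lemma 7.** *Algorithm 2 stops within $(16\ell n^4+1)^h$ rounds, and each $S_i$ always has $O(h\ell n^5)$ outcomes. At termination,*
$$g(T_i\mid R_i)/q_i\le v_i+13\varepsilon/q_i,\tag{4.2}$$
*and the potential*
$$\Phi_i=\mathbb E\,\frac{g(S_i^{J+1}\mid R_{i-1})}{J+1}=p_i\,\mathbb E\,\frac{d_{i,0}+\dots+d_{i,J}}{J+1}$$
*is at least its value at the last reset of level $i$.*

*Proof.* Along the mixture in Line 6, the initial derivative of $\Phi_i$ is $g(S_i'\mid R_i^-)-g(S_i\mid R_i^-)\ge\varepsilon$. The second derivative has magnitude at most $2M\,\mathbb EJ\le2M\ell$. Thus the step gains at least $t\varepsilon-t^2M\ell=t\varepsilon/2$.

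Between resets of level $i$, the law of $R_{i-1}$ is fixed and $0\le\Phi_i\le M$. So the level is updated at most $16\ell n^4$ times in between. This proves everything except (4.2).

By submodularity,
$$g(S_i'\mid R_i^-)\ge(1-q_i/p_i)\,g(S_i\mid R_i^-)+g(T_i\mid R_i).$$
At termination, the left side is at most $g(S_i\mid R_i^-)+13\varepsilon$. Rearranging gives (4.2). $\square$

The next lemma shows that each level reduces the advantage of the test set by a factor of almost $\ell$.

**Lemma 8.** *Let $L=\lceil4\ln n\rceil$, $\ell=\lceil(3L+3)^{1/\delta}\rceil$ and $\omega=1-1/\ell$. Suppose $\Pr(J=j)=(1-\omega)\omega^j$, $p_{i+1}=p_i/\ell$ and $q_h=p_h/4$. Then at termination*
$$\frac{g(T_h\mid R_h)}{q_h}-\frac{g(S_h\mid R_h)}{p_h}\le\Big(\frac{p_h}{p_1}\Big)^{1-\delta}\frac{g(S_1)}{p_1}+O\Big(\frac{L\varepsilon}{p_h}\Big).$$

*Proof.* Put $\kappa=52\varepsilon/p_h$, $u_0=g(S_1)/p_1$, and $u_i=v_i+\kappa$ for $i\ge1$. By (4.2), the deficits $a_{i,j}=u_{i-1}-d_{i,j}$ are nonnegative. Let $\Gamma_i=\mathbb E\,a_{i,J}=u_{i-1}-v_i$. Since $J$ is geometric, $\mathbb E\,a_{i,J+s}\le\omega^{-s}\Gamma_i$. Therefore, for $s\ge0$,
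$$g(S_i\mid R_i\cup S_i^s)/p_i=\mathbb E\,d_{i,J+s+1}\ge v_i-(\omega^{-s-1}-1)\Gamma_i.\tag{4.3}$$

At the last reset of level $i+1$, the first $i$ levels already had their final values. At that moment, $S_{i+1}^J$ was a union of $N$ copies of $S_i$, where $N$ is binomial with parameters $J$ and $1/\ell$. The generating function of $J$ gives $\mathbb E\,\omega^{-N}=\omega^{-1}$. By (4.3) and the monotonicity of $d_{i+1,j}$, at that moment
$$\Phi_{i+1}/p_{i+1}\ge v_i-(\omega^{-2}-1)\Gamma_i\ge v_i-3\Gamma_i/\ell.$$
By Lemma 7 this still holds at termination, that is,
$$\mathbb E\,\frac{a_{i+1,0}+\dots+a_{i+1,J}}{J+1}\le\kappa+3\Gamma_i/\ell.\tag{4.4}$$

The coefficient of $a_{i+1,j}$ in (4.4) is $\omega^j\,\mathbb E[1/(j+J+1)]\ge\omega^j/(j+\ell)$. For $j<\ell L$, this is at least $\Pr(J=j)/(L+1)$. The terms with $j\ge\ell L$ contribute at most $e^{-L}(M/p_h+\kappa)\le\kappa$ to $\Gamma_{i+1}$. Hence
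$$\Gamma_{i+1}\le(L+1)(\kappa+3\Gamma_i/\ell)+\kappa\le\ell^{\delta-1}\Gamma_i+(L+2)\kappa.$$

Since $\Gamma_1\le u_0$, we obtain $\Gamma_h\le(p_h/p_1)^{1-\delta}u_0+O(L\kappa)$. By (4.2), and by (4.3) with $s=0$, the quantity to be bounded is at most $\kappa+\Gamma_h$. $\square$

*Proof of Theorem 4(a).* We construct the list required by Lemma 5. Let $\theta=\delta/(C\log^2n)$ for a large constant $C$, and let $\tilde O$ hide powers of $\log n$ that depend on $\delta$.

Consider a set $W$ of $m$ elements with costs in $[c_0,2c_0]$. We will find a list and a set $W'\subseteq W$ with $|W'|\ge m/2$ such that, for every admissible $\rho$ and feasible $O\subseteq W'$,
$$g(O)\le\rho c(O)+O(\theta)\rho B+\tilde O(n^{2/3+\delta})\varepsilon.\tag{4.5}$$
Put $k=\min(m,\lfloor B/c_0\rfloor)$ and $\lambda=2c_0\rho$, so that $|O|\le k$ and $\lambda k\le2\rho B$. If $k\le n^{2/3}$, the singletons give (4.5). Assume otherwise.

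**Parameters.** Run Algorithm 2 as in Lemma 8, with $p_1=\theta k/(\ell m)$. Let $h$ be the first index with $p_hm\le kn^{-1/3-\delta}$. Writing $p=p_h$, we have $h=O(\log n)$ and
$$1\le kn^{-1/3-\delta}/\ell\le pm\le kn^{-1/3-\delta}.\tag{4.6}$$
Ignoring the outcomes in which some $J\ge\ell L$ changes an expectation by at most $he^{-L}M\le\varepsilon$. So the required estimates, and the whole run, take $2^{(\log n)^{O(1/\delta)}}$ evaluations.

**The rule Test.** Let $\varphi=g(\cdot\mid R_h)$ and $r=\lceil pm\rceil$. Cut each outcome $S$ of $S_h$ into $\lceil|S|/r\rceil$ blocks of size at most $r$, and give each block probability $\Pr(S)/2$. These probabilities sum to at most one. Placing the remainder on $\emptyset$ gives a random block $D$ of rate $q=p/2$. By subadditivity, $\mathbb E\varphi(D)/q\ge\varphi(S_h)/p$.

In each block, take the split of largest estimated defect, and let $\gamma_D$ be that estimate plus $10\varepsilon$. Then $\gamma_D\ge\varepsilon$, and $\gamma_D$ bounds every true defect in $D$. Test returns a uniformly chosen side of the chosen split of $D$, which has rate $p/4$.

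**The list.** At termination, put into $\mathcal C$ all outcomes of all $S_i$, and the sets of Lemma 6 for every block. Admissibility gives $g(S_i)\le\lambda p_im+4\varepsilon$. Hence
$$g(R_h)\le\ell\sum_ig(S_i)\le2\theta\lambda k+4h\ell\varepsilon,$$
and Lemma 8 yields
$$\Delta:=\mathbb E\gamma_D/q\le(p/p_1)^{1-\delta}\lambda m+\tilde O(\varepsilon/p).$$
The known numbers $\Delta_X=\mathbb E[\gamma_D\mathbf 1[X\in D]]/q$ sum to at most $r\Delta$. So $W'=\{X:\Delta_X\le2r\Delta/m\}$ contains at least half of $W$.

**The bound.** Let $O\subseteq W'$ be feasible. By (2.2), Lemma 6 and $\varphi\le g$,
$$\varphi(O)\le\rho c(O)+\frac{4\varepsilon}q+\frac{14}q\,\mathbb E\Big[\gamma_D\sqrt{|O\cap D|}\Big].$$
By Cauchy–Schwarz,
$$\frac1q\,\mathbb E\Big[\gamma_D\sqrt{|O\cap D|}\Big]\le\Big(\Delta\sum_{X\in O}\Delta_X\Big)^{1/2}\le2\Delta\sqrt{pk}.$$
From (4.6) and $n^{2/3}<k\le m\le n$ we get
$$p/p_1=\tilde O(n^{-1/3-\delta}),\qquad m\sqrt{pk}\le kn^{1/3-\delta/2},\qquad 1/p+\sqrt{k/p}=\tilde O(n^{2/3+\delta}).$$
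As $\delta\le1/6$, it follows that
$$\Delta\sqrt{pk}\le\tilde O(n^{-\delta})\lambda k+\tilde O(n^{2/3+\delta})\varepsilon.$$
Together with $g(O)\le g(R_h)+\varphi(O)$, this proves (4.5).

**Combining the parts.** Put the set of all elements of cost at most $\theta B/n$ into $\mathcal C$. Its value is at most $\theta\rho B+4\varepsilon$. Divide the other elements into $O(\log n)$ classes whose costs lie within a factor two. Exhaust each class by repeatedly removing $W'$. Summing (4.5) over the $O(\log^2n)$ parts gives (4.1) with $E=\tilde O(n^{2/3+\delta})\varepsilon$. Apply Lemmas 5 and 1, and rescale $\delta$. $\square$

For part (b), one level is enough, because a local search on orderings can do the work of the others.

*Proof of Theorem 4(b).* Let $\theta$ be a small constant multiple of $\alpha\delta$. Run Algorithm 2 on $W=V\setminus A$ with $h=1$, $\ell=\lceil1/\theta\rceil$, $p=p_1=\theta/\ell$, and $J$ uniform on $\{0,\dots,\ell-1\}$. All expectations have polynomially many terms. Let $\varphi=g(\cdot\mid R_1)$, and let $r$ be the largest power of two not exceeding $(\theta pn)^{2/3}$.

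**The rule Test.** Pad each outcome $S$ of $S_1$ with dummies, and cut it into an even number $m_S$ of ordered parts $U_1,\dots,U_{m_S}$ of size $r$, where $2\le m_S\le|S|/r+2$. Write $P_j=U_1\cup\dots\cup U_j$ and $D_j=U_j\cup U_{j+1}$.

Each side $H$ of a nontrivial split of $D_j$ has size $r$. Whenever the estimate of $\varphi(P_{j-1}\cup H)$ exceeds that of $\varphi(P_j)$ by more than $\varepsilon$, replace $(U_j,U_{j+1})$ by $(H,D_j\setminus H)$. This changes only one prefix, so the search ends after polynomially many steps.

Put $Z=\mathbb E\,m_S\le pn/r+2$. Test returns each part of each outcome $S$ with probability $\Pr(S)/Z$, giving rate $p/Z$.

**The list.** At termination, list the outcomes of $S_1$, their parts, and the sets of Lemma 6 for $\varphi(\cdot\mid P_{j-1})$ on each $D_j$, with dummies removed.

**The bound.** Put $s_j=\varphi(U_j\mid P_{j-1})$. Local optimality, applied to both sides of a split, bounds all defects of $D_j$ under $\varphi(\cdot\mid P_{j-1})$ by
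$$\gamma_j=s_j-s_{j+1}+14\varepsilon.$$
In particular $\gamma_j\ge0$. The sum telescopes, and $s_1\le\rho r+4\varepsilon$, so
$$\sum_j\gamma_j\le\rho r+O(m_S\varepsilon).\tag{4.7}$$

Also $\varphi(S_1)/p=\mathbb E\,d_{1,J+1}\ge v_1-d_{1,0}/\ell$, and $d_{1,0}\le\rho n+4\varepsilon/p$. With (4.2), this gives
$$\frac1p\,\mathbb E\Big[\sum_j\varphi(U_j)-\varphi(S)\Big]\le\theta\rho n+O(\varepsilon Z/p).\tag{4.8}$$

The difference $\varphi(U)-\varphi(U\mid P)=\varphi(P)-\varphi(P\mid U)$ is nondecreasing in $U$. Hence
$$\varphi(O\cap S)\le\sum_{j\text{ odd}}\varphi(O\cap D_j\mid P_{j-1})+\sum_j\varphi(U_j)-\varphi(S).$$
Combining this with (2.2), Lemma 6, (4.7) and (4.8),
$$\varphi(O)\le\rho|O|+\theta\rho n+O\big(\sqrt r\,(\rho r+\varepsilon Z)/p\big)\le\rho|O|+O(\theta)\rho n+O_\theta(n^{2/3})\varepsilon.$$
Finally, $g(R_1)\le\theta\rho n+4\ell\varepsilon$. The subinstances of Lemma 1 have budget at least $\alpha n/2$, so (4.1) holds for them. Apply Lemmas 5 and 1, and rescale $\delta$. $\square$

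## 5 Matching lower bounds

**Theorem 9.** *For every $0<\gamma<1$ there is $c_\gamma>0$ with the following property. Consider unit costs, $1\le k\le\gamma n/10$, and an algorithm making at most $Q\ge1$ evaluations. Put $L=\ln(Q+2)$. There is an instance on which the algorithm's expected value is at most $\gamma F(OPT)$, and for which*

*(a) $F(OPT)/\varepsilon\ge c_\gamma\min\big(k/L,\ \sqrt{n/L}\big)$, if the algorithm is randomized;*

*(b) $F(OPT)/\varepsilon\ge c_\gamma\min\big(k/L,\ n^{2/3}/L^{4/3}\big)$, if it is deterministic.*

Taking $\gamma=1/2$ gives the lower bounds in the table of Section 1. Part (a) follows the hidden-set argument of [10, 8]. For part (b), we additionally bend the function at the queried sets, so that they reveal less about the hidden set. The bending must have small second derivatives to preserve submodularity. We use Shepard's inverse-distance interpolation [15], with a large exponent.

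**Lemma 10.** *Let $\mathcal S\subseteq\{0,1\}^n$ be nonempty, $q=1+\log_2|\mathcal S|$ and $r>0$. Suppose $u:\mathcal S\to\mathbb R$ satisfies $|u(S)-u(T)|\le a\sqrt{r+\|S-T\|_1}$ for all $S,T\in\mathcal S$. Then there is a smooth $\tilde u:[0,1]^n\to\mathbb R$ with*
$$|\tilde u-u|\le4a\sqrt r\ \text{ on }\mathcal S,\qquad|\partial_i\tilde u|\le\frac{8aq}{\sqrt r},\qquad|\partial_i\partial_j\tilde u|\le\frac{40aq^2}{r^{3/2}}.$$

*Proof.* On the cube, $D_S(x)=r+\|x-S\|_1$ is affine, with partial derivatives $\pm1$. Let $\pi_x$ be the distribution on $\mathcal S$ proportional to $D_S(x)^{-q}$, and put $\tilde u(x)=\mathbb E_{\pi_x}u$.

Fix $x$, and let $S_0$ attain $D=\min_SD_S(x)\ge r$. A point with $D_S>2D$ satisfies
$$\pi_x(S)\sqrt{D_S}\le\sqrt D\,(D/D_S)^{q-1/2}\le\sqrt D/|\mathcal S|.$$
Thus $\mathbb E\sqrt{D_S}\le(1+\sqrt2)\sqrt D$. Since $r+\|S-S_0\|_1\le2D_S$,
$$\mathbb E|u-u(S_0)|\le4a\sqrt D,\qquad\mathbb E|u-\tilde u(x)|\le8a\sqrt D.$$
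For $x\in\mathcal S$ we have $D=r$ and $S_0=x$, which gives the first claim.

Put $\xi_S=-q\ln D_S$, so that $|\partial_i\xi|\le q/D$ and $|\partial_i\partial_j\xi|\le q/D^2$. The other claims follow from
$$\partial_i\tilde u=\mathbb E[(u-\tilde u)\,\partial_i\xi],$$
$$\partial_i\partial_j\tilde u=\mathbb E\Big[(u-\tilde u)\big(\partial_i\partial_j\xi+(\partial_i\xi-\mathbb E\partial_i\xi)(\partial_j\xi-\mathbb E\partial_j\xi)\big)\Big].\qquad\square$$

*Proof of Theorem 9.* Put $\beta=\gamma/10$ and $p=k/n\le\beta$. Let $O$ be a uniformly random $k$-subset, and let $u(S)=|S\cap O|-p|S|$. Bernstein's inequality also holds for sampling without replacement [9]. It gives, for fixed $S$ and an absolute constant $C$,
$$\Pr\Big(|u(S)|>C\big(\sqrt{p|S|s}+s\big)\Big)\le2e^{-s}.\tag{5.1}$$

Instances can be rescaled, so we may choose $\varepsilon$. With $C_\beta$ large, take
$$\varepsilon=C_\beta\big(k\sqrt{L/n}+L\big)\ \text{ in (a)},\qquad\varepsilon=C_\beta\big(kn^{-2/3}L^{4/3}+L\big)\ \text{ in (b)}.$$
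If $\varepsilon>\beta k$, the minimum in the statement is bounded by a constant. Then $F(S)=\varepsilon|S\cap O|/k$ and $\hat F=0$ prove the claim for some $O$. So assume $\varepsilon\le\beta k$.

(a) Let
$$F(S)=\min(\beta|S|+|S\cap O|,\,k),\qquad G(S)=\min((\beta+p)|S|,\,k).$$
Set $\hat F=G$ wherever $|F-G|\le\varepsilon$, and $\hat F=F$ elsewhere. The two functions agree when $|S|\ge k/\beta$. For a smaller set, (5.1) shows that $|F(S)-G(S)|>\varepsilon$ has probability at most $\beta/(Q+1)$.

Fix the algorithm's random bits and run it against $G$. With probability at least $1-\beta$, the functions are within $\varepsilon$ on all its queries and on its output, so the run against $\hat F$ is identical. Its expected value is therefore at most $(\beta+p)k+\varepsilon+\beta k\le4\beta k$, while $F(OPT)=k$. Averaging supplies a fixed $O$.

(b) Let $\psi(z)=k(1-e^{-z/k})$, and run the algorithm against $G(S)=\psi((\beta+p)|S|)$. Let $\mathcal S$ consist of its queries, its output and $\emptyset$. Put
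$$r=C'_\beta\big(kn^{-1/3}L^{5/3}+L/p\big),\qquad a=C''\sqrt{pL},$$
where $C''$, then $C'_\beta$, then $C_\beta$ are chosen sufficiently large.

Apply (5.1) to all sets $S\setminus T$ with $S,T\in\mathcal S$. Since $pr\ge L$, a union bound gives an $O$ for which $u$ satisfies the hypothesis of Lemma 10. We have $q=O(L)$, and $\varepsilon\le\beta k$ implies $L^{4/3}\le n^{2/3}$. The lemma therefore yields
$$|\tilde u-u|\le\varepsilon/2\ \text{ on }\mathcal S,\qquad|\partial_i\tilde u|\le\beta/2,\qquad|\partial_i\partial_j\tilde u|\le\beta^2/(4k).$$

Define
$$\Lambda(x)=\beta\sum_ix_i+\sum_{i\in O}x_i-\tilde u(x)+\tilde u(0),\qquad F(S)=\psi(\Lambda(\mathbf 1_S)).$$
Then $\Lambda(0)=0$ and $\partial_i\Lambda\ge\beta/2$, so $F$ is normalized and nondecreasing. It is submodular because
$$\partial_i\partial_j(\psi\circ\Lambda)=\psi'(\Lambda)\Big(\partial_i\partial_j\Lambda-\frac{\partial_i\Lambda\,\partial_j\Lambda}k\Big)\le0.$$

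On $\mathcal S$ we have $|\Lambda-(\beta+p)|S||\le\varepsilon$, and $\psi$ is 1-Lipschitz on $[0,\infty)$. Hence setting $\hat F=G$ on $\mathcal S$ and $\hat F=F$ elsewhere gives a valid oracle that reproduces the run. The output has value at most $(\beta+p)k+\varepsilon\le3\beta k$. Since $\partial_i\Lambda\ge1$ for $i\in O$, we have $F(OPT)\ge\psi(k)=(1-1/e)k$. $\square$

The results carry over to the model of [10], in which $|\hat F-F|\le\eta F$. For the algorithms, try $O(\log n)$ values of $\tau$, one of which lies in $[F(OPT),2F(OPT)]$. The function $\min(\hat F,\tau)$ approximates the submodular function $\min(F,\tau)$ to within $\eta\tau$. For the lower bounds, add $\gamma F(OPT)$ to both $F$ and $\hat F$ on nonempty sets. The relative error is then at most $\varepsilon/(\gamma F(OPT))$, and the algorithm's factor at most $2\gamma$. To keep the answers independent of $O$, use $\gamma k$ as the offset in the main constructions, where $F(OPT)=\Theta(k)$. Thus the tolerable relative errors are the reciprocals of the entries in our table.

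## 6 Conclusions

When function values carry adversarial errors, budgeted submodular maximization need not pay one error per selected element. With quasi-polynomially many evaluations, the optimal worst-case loss has exponent $1/2$ in $n$ for randomized algorithms and $2/3$ for deterministic ones. The randomized bound is attained in polynomial time for all costs. We attain the deterministic bound with polynomially many evaluations only for unit costs and $k=\Omega(n)$. Whether this is possible for all budgets remains open, as do the exact lower-order factors.
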